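# First-Order Optimal Delay of Inner-Product Window Rules for Gaussian Covariance Changes, with Application to Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly a rule that monitors the inner products of the last $H$ observations can detect a given covariance change from $\Sigma_0$ to $\Sigma_1$. The data are independent centred Gaussian vectors, and the two matrices are well conditioned and have equal trace. The window is long compared with the delay and short compared with the dimension $p$; for the latter, $H^2=O(p)$ suffices. For an average run length $\gamma$ with $\log H\ll\log\gamma=O(H)$, the smallest expected detection delay is, to first order and up to rounding, the root $D$ of
$$DH\,K\Big(\frac{\operatorname{tr}\Sigma_0\Sigma_1}{\operatorname{tr}\Sigma_0^2}\Big)+\frac{D^2}{2}K\Big(\frac{\operatorname{tr}\Sigma_1^2}{\operatorname{tr}\Sigma_0^2}\Big)=\log\gamma,\qquad K(x)=\frac{x-1-\log x}{2}.$$
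A rule based on Bartlett's statistic attains it without knowing either matrix. In this setting the Frobenius norm of the change does not determine the delay. In particular, the dissolution of edges in a correlation network can be detected faster than the formation of the same edges, by a diverging factor.

## 1. Introduction

An online change-point procedure should stop soon after a change and seldom before it. For known distributions, the best delay at average run length (ARL) $\gamma$ is asymptotically $\log\gamma$ divided by a Kullback–Leibler number; see Lorden (1971) and Lai (1998). Liang, Tartakovsky and Veeravalli (2023) allow information that grows nonlinearly in time. These benchmarks do not describe the monitoring of a large covariance network, where neither covariance matrix can be estimated from the observations at hand.

Several procedures address the high-dimensional problem. Xie, Xie and Moustakides (2020) consider low-rank departures from the identity. Moen (2025) obtains nearly minimax delays for changes measured in operator norm. Bao, Cheong, Li and Qiu (2026) monitor Fisher matrices with a reference sample larger than the dimension, and find that the order of their delay depends on whether $\operatorname{tr}(\Sigma_0^{-1}\Sigma_1)/p$ tends to one.

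Our starting point is the rule of Li and Li (2019), which allows a window much shorter than the dimension, as well as dependent and non-Gaussian data. Following Li and Chen (2012), it compares a standardized weighted sum of squared inner products $(X_i^\top X_j)^2$ with a threshold $a$. The stated bound on its expected detection delay (EDD) has order $\sqrt{aH}/\delta$, where $H$ is the window size and $\delta$ is the relative Frobenius norm of the change. The bound increases with the window and ignores the direction of the change.

In this paper, we ask whether these two features belong to the problem or to the weights. We consider
$$H_0:\ \operatorname{Cov}(X_i)=\Sigma_0\ \text{for all } i,\qquad\text{against}\qquad H_1:\ \operatorname{Cov}(X_i)=\begin{cases}\Sigma_0,& i\le\tau,\\ \Sigma_1,& i>\tau,\end{cases}$$
and seek, for each pair $(\Sigma_0,\Sigma_1)$, the best delay obtainable from the inner products in the window. We answer the question for independent Gaussian data with equal traces, under conditions (C1)–(C4) below.

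First, we prove a lower bound with the exact leading constant. It holds even for rules designed for the particular pair. Second, we give one rule that attains the bound for all these pairs. Third, we show that weights with zero row sums, including those of Li and Li (2019), can lose a diverging factor. Finally, we find that a longer window speeds up the optimal detection of dissolving edges but, in the range considered, not of forming edges. To our knowledge, no exact delay for individual pairs was previously available in this regime.

Some of the ingredients have antecedents. Chen and Friedman (2017) and Song and Chen (2024) gain power in two-sample testing by treating the two within-sample similarities separately. Hawkins and Zamba (2005) use Bartlett's statistic to monitor a scalar variance. The Gaussian approximation of Gram matrices (Bubeck, Ding, Eldan and Rácz 2016; Eldan and Mikulincer 2020) suggests our formula. However, that approximation requires $H^3=o(p)$, and its additive error need not resolve probabilities of order $1/\gamma$. We instead couple the two Gram matrices directly.

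Section 2 describes the model and the stopping rule, and Section 3 gives the asymptotic results. Section 4 applies them to networks, and Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Modeling the change

Let $X_1,X_2,\dots$ be independent centred Gaussian vectors in $\mathbb R^p$. Monitoring begins after a training sample of size $n_0\ge H$. For an alarm time $T>n_0$, define
$$\mathrm{ARL}(T)=\mathrm E_\infty(T-n_0),\qquad \mathrm{EDD}(T)=\sup_{\tau\ge n_0}\mathrm E_\tau(T-\tau\mid T>\tau),$$
where the subscript is the change point. Write $b=\log\gamma$ and
$$\Delta=\Sigma_1-\Sigma_0,\quad v=\operatorname{tr}\Sigma_0^2,\quad r=\frac{\operatorname{tr}\Sigma_0\Sigma_1}{v},\quad s=\frac{\operatorname{tr}\Sigma_1^2}{v},\quad \delta^2=\frac{\|\Delta\|_F^2}{v}=1-2r+s.$$

For $i\ne j$, the inner product $X_i^\top X_j$ has variance $v$, $rv$ or $sv$ according as none, one or both of the observations follow the change. After $t\ll H$ new observations, the window has about $tH$ pairs of the second kind and $t^2/2$ of the third. The Kullback–Leibler divergence of $N(0,x)$ from $N(0,1)$ is $K(x)=(x-1-\log x)/2$. We therefore define
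$$\mathcal I(t)=tH\,K(r)+\frac{t^2}{2}K(s),\tag{2.1}$$
and let $D>0$ solve $\mathcal I(D)=b$.

All limits are taken as $p\to\infty$, and $H,\gamma,n_0,\Sigma_0,\Sigma_1$ may depend on $p$.

**(C1).** The matrices $\Sigma_0\neq\Sigma_1$ belong to $\mathcal S=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$, for a fixed $\kappa>1$.

**(C2).** $H\to\infty$, $H=o(p)$, $\log H=o(b)$ and $b=O(H)$.

**(C3).** $D=o(H)$.

The matrices need not commute, and $\delta$ may be fixed or tend to zero. Under (C1), $\delta^4\le C\{K(r)+K(s)\}$, so $\mathcal I(t)\ge ct^2\delta^4$ for $t\le H$. Hence (C3) holds whenever $H\delta^2/\sqrt b\to\infty$, and (C3) implies
$$D\delta^2=O(\sqrt b).\tag{2.2}$$

The last condition is used only for the lower bound.

**(C4).** $H^2D\delta^2=o(pb)$.

By (2.2), it holds for every pair if $H^2=O(p)$. It holds throughout the range $H=o(p)$ if $|r-1|\ge c\delta$, because then $DH\delta^2=O(b)$.

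### 2.2. Test statistic

Label the observations in the window ending at time $n$ by $1,\dots,H$, and let $G_n$ be their Gram matrix. For $1\le k\le H/2$, divide the pairs $i<j$ into three blocks,
$$\mathcal B_0=\{j\le H-k\},\qquad \mathcal B_1=\{i\le H-k<j\},\qquad \mathcal B_2=\{H-k<i\}.$$
Let $N_l=|\mathcal B_l|$ and $N=\sum_lN_l$. Let $\hat v_l$ be the average of $(X_i^\top X_j)^2$ over $\mathcal B_l$. An empty block is omitted from all sums. For positive $x=(x_0,x_1,x_2)$, put
$$\bar x=\frac1N\sum_lN_lx_l,\qquad B(x)=\frac12\sum_lN_l\log\frac{\bar x}{x_l}.$$

Our statistic is $B_{n,k}=B(\hat v_0,\hat v_1,\hat v_2)$. This is Bartlett's likelihood ratio statistic for equality of three variances, applied to the inner products. Direct calculation gives, for every $u>0$,
$$\sum_lN_lK(x_l/u)=B(x)+NK(\bar x/u).\tag{2.3}$$

### 2.3. Stopping rule

We propose
$$T_H(h)=\inf\Big\{n>n_0:\ \max_{1\le k\le H/2}B_{n,k}>h\Big\}.\tag{2.4}$$
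We compare it with all *inner-product rules*, by which we mean rules of the form
$$T=\inf\{n>n_0:\ G_n\in\mathcal A_n\}.$$
The sets $\mathcal A_n$ may depend on $n$, on $(\Sigma_0,\Sigma_1)$, on the training sample and on independent randomization. This class contains the rule of Li and Li (2019) for centred data. It also contains every rule based on Euclidean distances within the window.

## 3. Asymptotic Results

### 3.1. Average run length

**Theorem 1.** *Assume (C2). Uniformly in $\Sigma_0\in\mathcal S$ and $b\le h\le2b$,*
$$\log\mathrm{ARL}\{T_H(h)\}=h+o(b).$$

Consequently there is a threshold $h^*\ge b$, with $h^*\sim b$, for which the ARL is at least $\gamma$ throughout $\mathcal S$. It depends only on $p,H,\gamma$ and $\kappa$.

### 3.2. Expected detection delay

**Theorem 2.** *Assume (C1)–(C3), and fix $\epsilon\in(0,1)$. If $b\le h\le(1+\epsilon)b$, then*
$$\mathrm{EDD}\{T_H(h)\}\le\lceil(1+2\epsilon)D\rceil+o(1).$$

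A change can pass through the window unnoticed, after which the rule waits about as long as it would for a false alarm. The bound includes the contribution of this event.

### 3.3. Lower bound for the delay

The main step concerns a test with a fixed sample size. Let $G$ be the Gram matrix of $H+k$ observations. Under $\mathrm E^{(0)}$ they all have covariance $\Sigma_0$. Under $\mathrm E^{(1)}$ the last $k$ have covariance $\Sigma_1$ instead.

**Proposition 1.** *Assume (C1)–(C4), and let $1\le k\le D$. Let $\phi=\phi(G)$ take values in $[0,1]$. Suppose that $\operatorname{tr}\Delta=0$, or that $\phi$ does not use the diagonal of $G$. If $\liminf\mathrm E^{(1)}\phi>0$, then*
$$\mathrm E^{(0)}\phi\ge\exp\{-\mathcal I(k)-o(b)\}.$$

**Theorem 3.** *Assume (C1)–(C4) and $\operatorname{tr}\Sigma_0=\operatorname{tr}\Sigma_1$. Fix $\epsilon\in(0,1)$.*

*(i) Every inner-product rule with ARL at least $\gamma$ under $\Sigma_0$ satisfies*
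$$\mathrm{EDD}(T)\ge\{1-o(1)\}\lceil(1-\epsilon)D\rceil.\tag{3.1}$$
*The trace assumption is unnecessary for rules that do not use the diagonal of $G_n$.*

*(ii) Let $T=\inf\{n>n_0:(X_{n-H+1},\dots,X_n)\in\mathcal A\}$ for an arbitrary fixed measurable set $\mathcal A$. Suppose its ARL is at least $\gamma$ under $O\Sigma_0O^\top$ for every orthogonal $O$. Then (3.1) holds for the pair $(O\Sigma_0O^\top,O\Sigma_1O^\top)$ for some $O$.*

Equality of the traces is automatic for correlation matrices. Part (ii) shows that using the coordinates of the observations does not help in the worst orientation.

Let $\mathrm{EDD}^*$ be the infimum of the EDD over the rules in part (i). Theorems 1–3 give the following answer to our question.

**Corollary 1.** *Assume (C1)–(C4) and equal traces. If $D\to\infty$, then*
$$\mathrm{EDD}^*\sim\mathrm{EDD}\{T_H(h^*)\}\sim D.$$
*If $\limsup D<1$, both delays tend to one.*

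**Remark 3.1.** If $\delta\to0$ and $t=o(H)$, the identity $s-1=2(r-1)+\delta^2$ gives
$$\mathcal I(t)\sim\frac{tH}{4}\Big(\frac{\operatorname{tr}\Sigma_0\Delta}{v}\Big)^2+\frac{t^2\delta^4}{8}.$$
Thus $D\le\{1+o(1)\}\sqrt{8b}/\delta^2$, with asymptotic equality when $\Delta$ is orthogonal to $\Sigma_0$. The Frobenius norm describes the hardest direction of change.

The sufficient condition $H^2=O(p)$ cannot be extended to a higher power of $p$.

**Proposition 2.** *Let $p$ be a multiple of $3$, let $H=\lfloor p^\beta\rfloor$ with $1/2<\beta<1$, and let $b=\log^2p$. There is a pair with equal traces that satisfies (C1)–(C3) with $\kappa=4$, for which $D\to\infty$ but $\mathrm{EDD}^*\to1$.*

### 3.4. Weights with zero row sums

For independent data, the weights of Li and Li (2019) sum to zero in every row. So do the weights of the two-sample Frobenius U-statistic at any split of the window. This cancels $\operatorname{tr}\Sigma_0\Delta$ from the mean, and so discards the first term in Remark 3.1.

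**Proposition 3.** *Assume (C1)–(C2). Let $\mathcal W$ be a set of at most $H$ symmetric $H\times H$ matrices $w$ with zero diagonal, zero row sums and $\sum_{i<j}w_{ij}^2=1$. Let $\hat v/v\to1$ in probability, and put*
$$T^{\mathcal W}=\inf\Big\{n>n_0:\ \max_{w\in\mathcal W}\Big|\sum_{i<j}w_{ij}(G_n)_{ij}^2\Big|>\sqrt2\,a\hat v\Big\}.$$
*If $\log^2H=o(a)$, then for every fixed $\epsilon\in(0,1)$,*
$$\mathrm P_{n_0}\big[T^{\mathcal W}-n_0\ge\min\{(2-\epsilon)a/\delta^2,\ H\}\big]\to1.$$

The ARL formula of Li and Li (2019) prescribes $a\sim\sqrt{2b}$. Suppose, for example, that $r$ stays away from one and $\log^4H\ll b\ll H$. With that threshold, every rule in Proposition 3 has EDD at least $c\sqrt b\to\infty$. The EDD of $T_H(h^*)$ tends to one.

## 4. Application to Dynamic Networks

Let $\Sigma^-$ be a correlation matrix, and obtain $\Sigma^+$ by giving nonzero values to some of its zero entries. Put
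$$\theta=\|\Sigma^+-\Sigma^-\|_F^2/\|\Sigma^-\|_F^2.$$
*Formation* is the change from $\Sigma^-$ to $\Sigma^+$, for which $r=1$ and $s=1+\theta$. *Dissolution* is the reverse change, for which $r=s=1/(1+\theta)$. Substituting in (2.1) and applying Theorems 2 and 3 gives the following.

**Corollary 2.** *Assume $\Sigma^\pm\in\mathcal S$, (C2), $H^2=O(p)$ and $H\theta/\sqrt b\to\infty$. The two values of $D$ are*
$$D_{\rm form}=\sqrt{\frac{2b}{K(1+\theta)}},\qquad D_{\rm diss}\sim\frac{b}{H\,K\{1/(1+\theta)\}}.$$
*The ratio of the optimal EDD for dissolution to that for formation tends to zero. If $\theta\to0$, then*
$$D_{\rm diss}\sim\frac{D_{\rm form}^2}{2H}.$$

When edges dissolve, the inner product of a new observation with each old observation changes its variance. When edges form, only inner products between two new observations do so.

Rewiring behaves like dissolution. If the spectrum is preserved, as when nodes are relabelled, then $s=1$ and $D=b/\{HK(1-\delta^2/2)\}$.

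For a sense of scale, take one simulation design of Li and Li (2019): $\Sigma^-=I$, $\Sigma^+=(0.6^{|i-j|})$, $H=100$ and $\gamma=5000$. Then (2.1) gives $D_{\rm form}\approx9.6$ and $D_{\rm diss}\approx0.76$. These are values of the first-order formula, not simulated delays or finite-sample guarantees.

## 5. Conclusion

Under (C1)–(C4) and equal traces, the first-order optimal delay of inner-product rules for independent Gaussian data depends on the covariance pair through two trace ratios. A Bartlett scan attains it.

We have not treated the dependent and non-Gaussian data allowed by Li and Li (2019). Theorem 1 also determines the threshold only to first order, so practical use requires finer calibration. Proposition 2 shows that higher traces can matter when (C4) fails, and the optimal delay in that range remains open.

## 6. Appendix: Technical Details

### 6.1. Preliminaries

Constants $c,C>0$ depend only on $\kappa$ and on the constant in $b=O(H)$. The operator norm is $\|\cdot\|$.

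Since $K''(x)=1/(2x^2)$, we have $K(x)\asymp(x-1)^2$ on compact subsets of $(0,\infty)$. Moreover,
$$(x-1)^2\le4\max(1,x)^2K(x),\qquad|\log x|\le2\sqrt{K(x)}+2K(x).\tag{6.1}$$
The second inequality follows from $-\log x=2K(x)+1-x$ for $x\le1$, and from $4K(x)\ge\log^2x$ for $x\ge1$.

For a standard Gaussian vector $\zeta$ and a matrix $F\succeq0$, Lemma 1 of Laurent and Massart (2000) gives
$$\mathrm P\{|\zeta^\top F\zeta-\operatorname{tr}F|>2\|F\|_F\sqrt x+2\|F\|x\}\le2e^{-x}.\tag{6.2}$$
Let $A$ be a $p\times m$ matrix with independent centred Gaussian columns whose covariances have bounded norm. Applying (6.2) to $\|Au\|^2$ on a $1/4$-net of the unit sphere yields
$$\mathrm P\big[\|A^\top A-\mathrm EA^\top A\|>C\{\sqrt{p(m+x)}+m+x\}\big]\le2e^{-x}.\tag{6.3}$$

For $P\succeq0$ and $Q\succ0$, the matrix $R=P^{1/2}-Q^{1/2}$ solves $P^{1/2}R+RQ^{1/2}=P-Q$. Hence
$$\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_F^2/\lambda_{\min}(Q).\tag{6.4}$$

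Finally, a polynomial $Q$ of degree $d$ in Gaussian variables satisfies (Janson 1997, Theorem 6.7)
$$\mathrm P\{|Q-\mathrm EQ|>x\sqrt{\operatorname{Var}Q}\}\le C_d\exp(-c_dx^{2/d}).\tag{6.5}$$

**Lemma 1.** *Assume (C2), and let $1\le k\le H/2$. Suppose the first $H-k$ observations of a window share a covariance in $\mathcal S$, and so do the last $k$. Put $\mu_l=\mathrm E\hat v_l$ and $V=\sum_lN_lK(\hat v_l/\mu_l)$. For every fixed $u>0$,*
$$\mathrm P(V>ub)\le e^{-ub+o(b)},$$
*uniformly in $k$ and in the two covariances.*

*Proof.* Let $\Sigma_{(j)}=\operatorname{Cov}(X_j)$, $\mu_{ij}=\operatorname{tr}\Sigma_{(i)}\Sigma_{(j)}\asymp p$ and $g_{ij}=X_i^\top X_j/\sqrt{\mu_{ij}}$. Given $X_1,\dots,X_{j-1}$, the vector $(g_{ij})_{i<j}$ is $N(0,I+\Theta_j)$, where
$$(I+\Theta_j)_{ii'}=X_i^\top\Sigma_{(j)}X_{i'}/\sqrt{\mu_{ij}\mu_{i'j}},\qquad\mathrm E\Theta_j=0.$$
Put $R_l=\sum_{(i,j)\in\mathcal B_l}(\Theta_j)_{ii}$ and $\eta=(H/p)^{1/4}\to0$. Define
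$$\mathcal E=\Big\{\max_j\|\Theta_j\|\le\eta,\ \text{ and }\ |R_l|\le\eta\sqrt{N_lb}\ \text{ for all } l\Big\}.$$

An index $i$ begins at most $\min(H,N_l)\le\sqrt{HN_l}$ pairs of $\mathcal B_l$. So $R_l$ is a centred quadratic form as in (6.2), with $\|F\|_F^2\le CHN_l/p$ and $\|F\|\le C\sqrt{HN_l}/p$. With $x=b/\eta$, the deviations in (6.2) and (6.3) are $O(\eta^{3/2}\sqrt{N_lb})$ for $R_l$ and $O(\eta^{3/2})$ for $\Theta_j$. Therefore, for large $p$,
$$\mathrm P(\mathcal E^c)\le(2H+6)e^{-b/\eta}.$$

Fix $L>1$ and numbers $y_l\in(0,L]$. Write $y_{ij}=y_l$ on $\mathcal B_l$, and $\Lambda_j=\operatorname{diag}(y_{ij}-1)_{i<j}$. With $\varphi_y$ the $N(0,y)$ density, put
$$\rho_j=\prod_{i<j}\varphi_{y_{ij}}(g_{ij})/\varphi_1(g_{ij}).$$
If $\|\Theta_j\|\le\eta\le1/(2L)$, Gaussian integration and the series for the logarithm give
$$\mathrm E(\rho_j\mid X_1,\dots,X_{j-1})=\det(I-\Lambda_j\Theta_j)^{-1/2}\le\exp\big\{\tfrac12\operatorname{tr}\Lambda_j\Theta_j+\eta^2\|\Lambda_j\|_F^2\big\}.$$
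Divide $\rho_j$ by the right side and multiply by the indicator of $\{\|\Theta_j\|\le\eta\}$. The product of these factors has expectation at most one. On $\mathcal E$, the exponents sum to
$$\sum_l\big\{\tfrac12(y_l-1)R_l+\eta^2N_l(y_l-1)^2\big\}\le\eta b+\eta\sum_lN_l(y_l-1)^2.$$
By (6.1), it follows that
$$\mathrm E\Big(1_{\mathcal E}\prod_j\rho_j\Big)\le\exp\Big\{\eta b+4L^2\eta\sum_lN_lK(y_l)\Big\}.\tag{6.6}$$

Now $\log\prod_j\rho_j=\sum_lN_lf(\hat v_l/\mu_l,y_l)$, where $f(x,y)=K(x)-K(x/y)$. The function $f$ is affine in $x$, with slope of the same sign as $y-1$.

Given $x_l>0$, let $\mathcal O(x)$ be the event that $\hat v_l/\mu_l\ge x_l$ whenever $x_l>1$, and $\hat v_l/\mu_l\le x_l$ whenever $x_l<1$. Choose $y_l=\min(x_l,L)$. Convexity gives $K(x/L)\le K(x)/L$ for $x\ge L$. Hence, on $\mathcal O(x)$,
$$f(\hat v_l/\mu_l,y_l)\ge f(x_l,y_l)\ge(1-1/L)K(x_l).$$
Since $K(y_l)\le K(x_l)$, (6.6) implies
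$$\mathrm P\{\mathcal O(x)\cap\mathcal E\}\le\exp\Big\{\eta b-(1-1/L-4L^2\eta)\sum_lN_lK(x_l)\Big\}.$$

The event $\{V>ub\}$ is covered by those $\mathcal O(x)$ for which the numbers $N_lK(x_l)$ are nonnegative integers with sum $\lfloor ub\rfloor-3$. There are $O(b^2)$ of them. Let $p\to\infty$ and then $L\to\infty$. ∎

### 6.2. Proof of Theorem 1

Let $q$ be the probability that a single window with common covariance $\Sigma\in\mathcal S$ has $\max_kB_{n,k}>h$. We show that
$$ce^{-h}\le q\le e^{-h+o(b)}.\tag{6.7}$$

All $\mu_l$ equal $\mu=\operatorname{tr}\Sigma^2$, so (2.3) gives $B_{n,k}\le V$. The upper bound follows from Lemma 1 and a union bound over $k$, since $\log H=o(b)$. It is uniform in $h\in[b,2b]$ by monotonicity.

For the lower bound, take $k=2$, so that $\hat v_2=(X_{H-1}^\top X_H)^2$. By Lemma 1 and (6.2), with probability tending to one, $\hat v_0\ge\mu/2$ and $X_{H-1}^\top\Sigma X_{H-1}\le2\mu$. Given such $X_1,\dots,X_{H-1}$, the event $\hat v_2<\hat v_0e^{-2h}/4$ has probability at least $ce^{-h}$. On this event, (2.3) gives
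$$B_{n,2}\ge\min_u\{K(\hat v_0/u)+K(\hat v_2/u)\}=\log\frac{\hat v_0+\hat v_2}{2\sqrt{\hat v_0\hat v_2}}>h.$$
This proves (6.7).

Since $\mathrm P_\infty(T-n_0\le t)\le tq$, the ARL is at least $1/(2q)$. Disjoint windows are independent, so it is at most $H/q$. ∎

### 6.3. Proof of Theorem 2

We first remove the conditioning on $T>\tau$, by the induction used for the Lovász local lemma. Let $q$ be as above with $\Sigma=\Sigma_0$, so that $Hq\le1/4$ for large $p$. We claim that $\mathrm P_\infty(T=n)\le2q\,\mathrm P_\infty(T>n-1)$ for all $n$. If this holds at all earlier times, then
$$\mathrm P_\infty(T>n-1)\ge(1-2q)^H\mathrm P_\infty(T>n-H)\ge\tfrac12\mathrm P_\infty(T>n-H).$$
The window at time $n$ is independent of $\{T>n-H\}$, so $\mathrm P_\infty(T=n)\le q\,\mathrm P_\infty(T>n-H)$. The claim follows.

In particular $\mathrm P_\infty(T>\tau)\ge\mathrm P_\infty(T>\tau-H)/2$. Thus every event $\mathcal D$ determined by $\{X_i:i>\tau-H\}$ satisfies
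$$\mathrm P_\tau(\mathcal D\mid T>\tau)\le2\mathrm P_\tau(\mathcal D).\tag{6.8}$$

Next consider $B_{\tau+k,k}$, where $k\ge(1+2\epsilon)D$ and $k=o(H)$. Here $\mu=(v,rv,sv)$ and $\mathcal I(k)\ge kb/D$. By (2.3),
$$B(\mu)=N_1K(r)+N_2K(s)-NK(\bar\mu/v).$$
The Cauchy–Schwarz inequality gives
$$NK(\bar\mu/v)\le C\frac{N_1+N_2}{N}\{N_1(r-1)^2+N_2(s-1)^2\}=O(k/H)\,\mathcal I(k).$$
The first two terms differ from $\mathcal I(k)$ by
$$k^2K(r)+kK(s)/2\le(k/H)\mathcal I(k)+C\sqrt{\mathcal I(k)}.$$
Hence $B(\mu)\sim\mathcal I(k)$.

The function $B$ is convex in $(\log x_l)_l$, with partial derivatives $N_l(x_l/\bar x-1)/2$. Also $\sum_lN_l(\mu_l/\bar\mu-1)^2\le CB(\mu)$, by (2.3). Using (6.1), we obtain
$$B_{\tau+k,k}\ge B(\mu)+\frac12\sum_lN_l\Big(\frac{\mu_l}{\bar\mu}-1\Big)\log\frac{\hat v_l}{\mu_l}\ge B(\mu)-C\sqrt{B(\mu)V}-CV.$$
So there is a fixed $u\in(0,1)$ such that, for large $p$, the inequality $V\le u\mathcal I(k)$ implies
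$$B_{\tau+k,k}>\frac{1+\epsilon}{1+2\epsilon}\,\mathcal I(k)\ge h.$$

Apply this at $k_1=\lceil(1+2\epsilon)D\rceil$ and $k_2=\lceil4D/u\rceil$. Lemma 1 and (6.8) give, uniformly in $\tau$,
$$\mathrm P_\tau(T>\tau+k_1\mid T>\tau)\le e^{-ub+o(b)},\qquad\mathrm P_\tau(T>\tau+k_2\mid T>\tau)\le e^{-4b+o(b)}.$$
After time $\tau+k_2$, use disjoint windows of new observations. By (6.7) with $\Sigma=\Sigma_1$, the expected remaining time is at most $CHe^h$. Therefore
$$\mathrm{EDD}\le k_1+k_2e^{-ub+o(b)}+CHe^{h-4b+o(b)}=k_1+o(1).\qquad∎$$

### 6.4. Proof of Proposition 1

We first set aside a small isotropic part of the noise. We then change the null law of the remainder so that it reproduces the off-diagonal inner products of the alternative. The reserved noise absorbs the mismatch on the diagonal.

Put $m=H+k$. By (C2), (C4) and (2.2),
$$kH^2\delta^2=o(pb),\qquad kH\delta^2=o(p),\qquad k\delta^2=o(b).\tag{6.9}$$

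**Step 1: reserving noise.** If $\phi$ ignores the diagonal, take $\omega=0$. Otherwise fix $0<\omega<1/(2\kappa)$. In both cases $\omega\operatorname{tr}\Delta=0$.

Let $\Omega_l=\Sigma_l-\omega I$ and $S_l=\Omega_l^{1/2}$. Define $\tilde v,\tilde r,\tilde s,\tilde{\mathcal I}$ from $(\Omega_0,\Omega_1)$ as in Section 2.1. Then
$$\tilde r-1=(r-1)v/\tilde v,\qquad\tilde s-1=(s-1)v/\tilde v,\qquad v/\tilde v=1+O(\omega).$$
Since $(x-1)K'(x)\le CK(x)$ on compact subsets of $(0,\infty)$,
$$\tilde{\mathcal I}(k)\le(1+C\omega)\mathcal I(k)\le\mathcal I(k)+C\omega b.\tag{6.10}$$

**Step 2: the coupling.** Let $Z_i',\xi_i$ be independent $N_p(0,I)$ vectors, with natural filtration $\mathcal F_i$. Put $Y_i'=S_0Z_i'$ for $i\le H$ and $Y_i'=S_1Z_i'$ for $i>H$. We construct $Z_i$ and set $Y_i=S_0Z_i$. For $i\le H$, take $Z_i=Z_i'$.

For $H<t\le m$, define
$$A_t=S_0(Y_1,\dots,Y_{t-1}),\qquad A_t'=S_1(Y_1',\dots,Y_{t-1}').$$
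Let $\Gamma_t=A_t^\top A_t$ and $\Gamma_t'=A_t'^\top A_t'$. Let $\Pi_t,\Pi_t'$ be the orthogonal projections on the two column spaces.

Call step $t$ *active* if the eigenvalues of $\Gamma_t$ and $\Gamma_t'$ lie in $[p/C_0,C_0p]$, where $C_0$ is a large constant depending on $\kappa$. At an inactive step, set $Z_t=Z_t'$ and $J_t=I$. At an active step, set
$$Z_t=A_t\Gamma_t^{-1}A_t'^\top Z_t'+(I-\Pi_t)\{(I-\Pi_t')Z_t'+\Pi_t'\xi_t\},\qquad J_t=\Gamma_t^{-1/2}\Gamma_t'\Gamma_t^{-1/2}.$$
At an active step $A_t^\top Z_t=A_t'^\top Z_t'$, which says that
$$Y_i^\top Y_t=Y_i'^\top Y_t'\quad\text{for all } i<t.\tag{6.11}$$

Given $\mathcal F_{t-1}$, the vector in braces is standard Gaussian and independent of $A_t'^\top Z_t'$. So $Z_t$ is conditionally $N\{0,I+U_t(J_t-I)U_t^\top\}$, where $U_t=A_t\Gamma_t^{-1/2}$ has orthonormal columns.

Let $\ell_t$ be the log ratio of the conditional density of $Z_t$ to the standard Gaussian density, evaluated at $Z_t$. Its conditional mean is
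$$\mathcal K(J_t)=\tfrac12\{\operatorname{tr}(J_t-I)-\log\det J_t\},$$
and its conditional variance is $\|J_t-I\|_F^2/2\le C\mathcal K(J_t)$. Put $\ell=\sum_{t>H}\ell_t$. By successive conditioning, $Z_1,\dots,Z_m$ are independent standard Gaussian vectors under the probability measure $e^{-\ell}\,d\mathrm P$.

**Step 3: the coupled vectors are close.** Put $F_i=S_1S_0$ for $i\le H$ and $F_i=\Omega_1$ for $i>H$. The columns of $A_t'$ are $F_iZ_i'$, and those of $A_t$ are $\Omega_0Z_i$. By (6.4), $\|F_i-\Omega_0\|_F^2\le Cp\delta^2$.

At an active step,
$$Z_t-Z_t'=A_t\Gamma_t^{-1}(A_t'-A_t)^\top Z_t'+(I-\Pi_t)\Pi_t'(\xi_t-Z_t'),$$
and $(I-\Pi_t)\Pi_t'=(I-\Pi_t)(A_t'-A_t)\Gamma_t'^{-1}A_t'^\top$. Hence, at every step,
$$\mathrm E(\|Z_t-Z_t'\|^2\mid\mathcal F_{t-1})\le C\|A_t-A_t'\|_F^2/p.$$
With $e_t=\sum_{i\le t}\|Z_i-Z_i'\|^2$, this gives
$$\mathrm Ee_t\le(1+C/p)\mathrm Ee_{t-1}+CH\delta^2.$$
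Since $e_H=0$ and $k\le p$,
$$\mathrm Ee_m\le CkH\delta^2=o(p).\tag{6.12}$$

Let $\Gamma^\circ=(Z_i'^\top\Omega_0^2Z_j')_{i,j<m}$. Let $\Lambda_t$ be the diagonal matrix with $H$ entries $\tilde r-1$ followed by $t-H-1$ entries $\tilde s-1$. By (6.3),
$$\|\Gamma^\circ-\tilde vI\|=o_P(p),\qquad\|\Gamma_m'-\tilde v(I+\Lambda_m)\|=o_P(p),\qquad\|(Z_1',\dots,Z_m')\|=O_P(\sqrt p).$$
The last bound and (6.12) give
$$\|\Gamma_m-\Gamma^\circ\|_F^2=O_P(pkH\delta^2)=o_P(p^2).\tag{6.13}$$
The matrices $\Gamma_t,\Gamma_t'$ are principal submatrices of $\Gamma_m,\Gamma_m'$. Therefore all steps are active with probability tending to one, and $\max_t\|\Gamma_t/\tilde v-I\|=o_P(1)$.

**Step 4: the likelihood ratio.** The matrix $\Gamma_m'-\Gamma^\circ$ has mean $\tilde v\Lambda_m$. Its entries are $Z_i'^\top(F_i^\top F_j-\Omega_0^2)Z_j'$, each with variance at most $Cp\delta^2$. Together with (6.13), this yields
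$$\max_t\|\Gamma_t'-\Gamma_t-\tilde v\Lambda_t\|_F^2=O_P(H^2p\delta^2).$$
When all steps are active, $J_t-I=\Gamma_t^{-1/2}(\Gamma_t'-\Gamma_t)\Gamma_t^{-1/2}$. So, uniformly in $t$,
$$\|J_t-I-\Lambda_t\|_F\le o_P(1)\|\Lambda_t\|_F+O_P(H\delta/\sqrt p).$$
Now $\sum_t\|\Lambda_t\|_F^2\le C\tilde{\mathcal I}(k)=O(b)$. By (6.9), it follows that $\sum_t\|J_t-I-\Lambda_t\|_F^2=o_P(b)$.

The gradient of $\mathcal K$ is $(I-J^{-1})/2$. On $\{J\succeq cI\}$, its second derivative in a direction $R$ is at most $C\|R\|_F^2$. Taylor's formula and the Cauchy–Schwarz inequality give
$$\sum_t\mathcal K(J_t)=\sum_t\mathcal K(I+\Lambda_t)+o_P(b)\le\tilde{\mathcal I}(k)+o_P(b).$$
The martingale $\sum_t\{\ell_t-\mathcal K(J_t)\}$ has predictable variation $O_P(b)$. Stopping it before this variation exceeds a large multiple of $b$ shows that it is $O_P(\sqrt b)$. Thus
$$\ell\le\tilde{\mathcal I}(k)+o_P(b).\tag{6.14}$$

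**Step 5: the diagonal.** This step is needed only when $\omega>0$, in which case $\operatorname{tr}\Delta=0$. For $t>H$, write
$$d_t=\|Y_t\|^2-\|Y_t'\|^2=(Z_t-Z_t')^\top\Omega_0(Z_t+Z_t')-Z_t'^\top\Delta Z_t'.$$
The last term has second moment $2\|\Delta\|_F^2\le Cp\delta^2$.

The first term vanishes at an inactive step. At an active step, its conditional mean is $\operatorname{tr}\{U_t^\top\Omega_0U_t(J_t-I)\}$, whose square is at most $CH\mathcal K(J_t)$. For its conditional variance, use
$$\operatorname{Var}\{(F\zeta)^\top F'\zeta\}\le2\|F\|_F^2\|F'\|^2,$$
valid for any matrices $F,F'$ and standard Gaussian $\zeta$. This bounds the variance by $C\,\mathrm E(\|Z_t-Z_t'\|^2\mid\mathcal F_{t-1})$. Consequently, by (6.9) and (6.12),
$$\sum_t\mathrm E(d_t^2\mid\mathcal F_{t-1})=O_P(Hb+kH\delta^2+kp\delta^2)=o_P(pb).$$
Stopping as before and applying Markov's inequality gives $\sum_td_t^2=o_P(pb)$.

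Let $\mathbf Y,\mathbf Y'$ be the $p\times m$ matrices with columns $Y_i,Y_i'$. When all steps are active, (6.11) shows that their Gram matrices differ only by the $d_t$. By (6.3), $\lambda_{\min}(\mathbf Y'^\top\mathbf Y')\ge cp$ with probability tending to one. So (6.4) yields
$$\|(\mathbf Y^\top\mathbf Y)^{1/2}-(\mathbf Y'^\top\mathbf Y')^{1/2}\|_F^2=o_P(b).\tag{6.15}$$

**Step 6: restoring the noise.** For a $p\times m$ matrix $\mathbf y$, let $\psi(\mathbf y)$ be the expectation of $\phi$ at the Gram matrix of $\mathbf y+\sqrt\omega\,\mathbf W$, where $\mathbf W$ has independent standard Gaussian entries. By Step 2,
$$\mathrm E^{(1)}\phi=\mathrm E\psi(\mathbf Y'),\qquad\mathrm E^{(0)}\phi=\mathrm E\{e^{-\ell}\psi(\mathbf Y)\}.$$

If $\omega>0$, the Cauchy–Schwarz inequality for a Gaussian shift gives
$$\psi(\mathbf y')^2\le\psi(\mathbf y)\exp(\|\mathbf y-\mathbf y'\|_F^2/\omega).$$
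By rotation invariance, $\psi(\mathbf y)$ is unchanged when $\mathbf y$ is replaced by $(\mathbf y^\top\mathbf y)^{1/2}$ padded with zero rows. So (6.15) implies that, for every fixed $u>0$,
$$\psi(\mathbf Y)\ge\psi(\mathbf Y')^2e^{-ub}$$
with probability tending to one. If $\omega=0$, the same statement follows directly from (6.11).

Combining this with (6.14) and Jensen's inequality, we obtain
$$\mathrm E^{(0)}\phi\ge e^{-\tilde{\mathcal I}(k)-2ub}\big\{(\mathrm E^{(1)}\phi)^2-o(1)\big\}.$$
Now use (6.10), and let $u$ and $\omega$ tend to zero. ∎

### 6.5. Proof of Theorem 3

Let $k=\lceil(1-\epsilon)D\rceil-1$. The EDD is always at least one, so we may assume $k\ge1$. Put $m=H+k$. Then $\mathcal I(k)\le(1-\epsilon)b$ and $m/\gamma=e^{-b+o(b)}$. Applying Proposition 1 along subsequences shows that
$$\mathrm E^{(0)}\phi\le m/\gamma\quad\text{implies}\quad\mathrm E^{(1)}\phi\to0.\tag{6.16}$$

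*(i)* We adapt the block argument of Lai (1998). Let $t_j=n_0+jm$. There is a $j\ge0$ with $\mathrm P_\infty(T>t_j)>0$ and
$$\mathrm P_\infty(T\le t_{j+1}\mid T>t_j)\le m/\gamma.$$
Otherwise $\mathrm{ARL}\le m\sum_j\mathrm P_\infty(T>t_j)<\gamma$.

Take $\tau=t_j+H$, and let $G$ be the Gram matrix of $X_{t_j+1},\dots,X_{t_j+m}$. It determines $G_n$ for $\tau<n\le\tau+k$. It is independent of the event $\{T>t_j\}$ and the sets $\mathcal A_n$, taken jointly.

Let $\phi(G)$ be the probability, given $G$ and $T>t_j$, that $G_n\in\mathcal A_n$ for some $n\in(\tau,\tau+k]$. This function is the same under both hypotheses, and $\mathrm E^{(0)}\phi\le m/\gamma$. By (6.16),
$$\mathrm P_\tau(T\le\tau+k\mid T>\tau)\le\frac{\mathrm E^{(1)}\phi}{1-m/\gamma}\to0.$$
This gives (3.1). If the rule ignores the diagonal, so does $\phi$, and no trace assumption is used.

*(ii)* For a block $\mathbf X$ of $m$ observations, let $\chi(\mathbf X)$ indicate that a window ending at one of the positions $H+1,\dots,m$ lies in $\mathcal A$. Disjoint blocks are independent, so under each rotated null the ARL is at most $m/\mathrm E\chi$. Hence $\mathrm E^{(0)}\chi(O\mathbf X)\le m/\gamma$ for every $O$.

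The Haar average $\phi=\int\chi(O\mathbf X)\,dO$ is a function of the Gram matrix. By (6.16), there are rotations $O$ with $\mathrm E^{(1)}\chi(O\mathbf X)\to0$. This expectation is $\mathrm P_{n_0}(T\le n_0+k)$ for the rotated pair, which gives (3.1). ∎

### 6.6. Proof of Proposition 2

Take
$$\Sigma_0=\operatorname{diag}(1,2,3)\otimes I_{p/3},\qquad\Delta=\tfrac12\operatorname{diag}(1,-2,1)\otimes I_{p/3}.$$
Then $\operatorname{tr}\Delta=\operatorname{tr}\Sigma_0\Delta=0$ and $\operatorname{tr}\Sigma_0^2\Delta=p/3$. So $D\asymp\sqrt b$, and (C1)–(C3) hold.

In each window compute
$$Q=\sum_{i,j<H,\ i\ne j}(X_H^\top X_i)(X_i^\top X_j)(X_j^\top X_H).$$
If only $X_H$ changes its covariance to $\Sigma_1$, the mean of $Q$ increases by $(H-1)(H-2)p/3$.

Conditioning on the shared observations shows that two summands sharing one, two or three observations have covariance $O(p)$, $O(p^2)$ or $O(p^3)$, respectively. So under both laws,
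$$\operatorname{Var}Q=O(H^4p+H^3p^2+H^2p^3)=O(H^2p^3).$$
By (6.5) with $d=6$, comparing $Q$ with the midpoint of its two means has both error probabilities at most $C\exp\{-c(H/\sqrt p)^{1/3}\}=o(1/\gamma)$.

Stop when $Q$ exceeds this midpoint, or when an independent coin with success probability $1/(4\gamma)$, tossed at each time, succeeds. The null alarm probability is at most $1/(2\gamma)$, so the ARL is at least $\gamma$. The argument for (6.8) applies to this rule and gives
$$\mathrm{EDD}\le1+o(1/\gamma)\cdot4\gamma\to1.\qquad∎$$

### 6.7. Proof of Proposition 3

Consider the window at time $n_0+k$, with $k\le H$. Let $u_i=1$ for its last $k$ observations, and $u_i=0$ otherwise. For $i\ne j$,
$$\mathrm E(X_i^\top X_j)^2=v\{1+(u_i+u_j)(r-1)+u_iu_j\delta^2\}.$$
Put $Q_w=\sum_{i<j}w_{ij}(X_i^\top X_j)^2$. Since the rows of $w$ sum to zero,
$$|\mathrm EQ_w|=v\delta^2\Big|\sum_{H-k<i<j}w_{ij}\Big|\le v\delta^2k/\sqrt2.$$

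Each squared inner product has variance $O(p^2)$, and two that share one index have covariance $O(p)$. Hence
$$\operatorname{Var}Q_w\le Cp^2+Cp\sum_i\Big(\sum_j|w_{ij}|\Big)^2\le C(p^2+Hp)=O(v^2).$$
By (6.5) with $d=4$ and a union bound over $w$ and $k$,
$$\max_{w,k}|Q_w-\mathrm EQ_w|=O_P(v\log^2H)=o_P(av).$$
For $k\le(2-\epsilon)a/\delta^2$, every $|Q_w|$ is therefore at most $\sqrt2\,av\{1-\epsilon/2+o_P(1)\}$. This is below the threshold with probability tending to one. ∎
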